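# Near-Minimax Regret in Two-Team Network Games: an Alternating Dual Averaging Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the network game of Talebi, Alemzadeh, Ratliff and Mesbahi, in which two teams with Lipschitz convex costs learn from local subgradients and communicate only with teammates. Their regret bound grows as $\sqrt T\log T$, and later decentralized methods retain the factor $\sqrt T$. We show that the best achievable regret is $\min\{T,\sqrt{DT},D\sqrt d\}$ up to logarithmic factors, where $D$ is the diameter of the network and $d$ is the dimension of the actions. Our algorithm has regret $O(D\sqrt{d\log(d\log T)})$, and its regret never exceeds $O(\min\{\sqrt{DT},Dd\})$. It requires no smoothness, no monotonicity, and no messages between the teams. The lower bound holds even if the teams collude. It applies to every connected graph when the local Lipschitz constants are bounded on average.**

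## I. INTRODUCTION

An agent in a network learns about distant costs only after a delay, and a basic question is how much this delay costs. For optimization, Duchi et al. [1] related the performance of dual averaging [2] to the spectral gap $1-\sigma_2$ of the communication matrix. Talebi et al. [3] carried the method over to a game between two teams on $n$ nodes. For $L$-Lipschitz convex costs and comparators of size $R$, their Theorem 1 bounds the regret of each node by
$$O\Big(RL\sqrt T\,\log(T\sqrt n)\big/\sqrt{1-\sigma_2}\Big).$$
A related zero-sum model is treated in [4]. The accelerated method of Wan et al. [5] lowers the bound to $O(RL\sqrt{T\log n}\,(1-\sigma_2)^{-1/4})$, which is nearly optimal against arbitrary losses.

A learning opponent, however, does not generate arbitrary losses. Without a network, self-play admits logarithmic regret in smooth convex games [6] and constant regret in finite games [7], [8]. Two players can also gain by moving in turn [9]–[11]. The closest result of this kind is due to Tao and Zheng [12], who obtain alternating regret $O(d\log(1+T/d))$ for bounded convex losses; see also [13]. Their rate is optimal when no Lipschitz bound is imposed. Their learner needs each loss function in full, whereas a node in [3] receives one subgradient of a local cost. Bounds of order $\sqrt d$ are known for cutting-plane and small-loss problems with a single learner [14], [15].

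In this work we determine how the network, the dimension and the horizon jointly govern regret in the game of [3]. Under the hypotheses of that paper, Theorem 1 gives every node regret
$$O\Big(RL\min\big\{T,\ \sqrt{DT},\ D\sqrt{d\log(d\log T)},\ Dd\big\}\Big).$$
Since $D=O(\log n/\sqrt{1-\sigma_2})$, this is never worse in order than [3] or [5]. The term $\sqrt{DT}$ is the usual price of delayed feedback, and the improvement lies in the last two terms. Theorem 2 shows that the product $D\sqrt d$ is necessary up to a logarithm. Thus, ignoring logarithms, self-play is as hard as adversarial play until $T\approx Dd$, and regret stops growing afterwards.

Several ingredients come from earlier work. Our potential is convex in the unseen loss, a principle used in [12] and in Burkholder-type online methods [16]. We combine continuous exponential weights [17] with perturbed leaders [18], analyzed through likelihood ratios as in [19]. Averages of perturbed minimizers also underlie the functional Steiner point [20]. The lower bound adapts the two-site chains of [21], [22] and the hidden directions of [23]. We add a prox-function that records differences of subgradients, a stability estimate whose errors do not accumulate, and a chain whose links are unlocked by the opponent.

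Notation is collected in §II, and §III describes the game and the algorithm. The upper and lower bounds are proved in §IV and evaluated on three networks in §V. Remaining gaps are listed in §VI.

## II. Mathematical Preliminaries

The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. We write $\mu(G)=\int G\,d\mu$. The constants $c,C$ and those in $O(\cdot)$ are absolute. The graph $\mathcal G$ is undirected and connected, with $n\ge2$ nodes and diameter $D$. We use two standard facts.

The first is Chebyshev acceleration (see [22]). Let $P$ be symmetric, doubly stochastic and supported on the edges of $\mathcal G$ and the diagonal. Suppose its second singular value satisfies $\sigma_2(P)\le\sigma$, where $0<\sigma<1$. Let $Q_k$ be the $k$th Chebyshev polynomial and $W_k=Q_k(P/\sigma)/Q_k(1/\sigma)$. This matrix has unit row sums, can be applied in $k$ rounds, and satisfies
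$$|(W_k)_{ij}-1/n|\le 1/Q_k(1/\sigma)<2e^{-k\sqrt{1-\sigma}}.\tag{1}$$
Its entries can all be positive only if $k\ge D$. Hence
$$D\le\big\lceil\log(2n)/\sqrt{1-\sigma_2(P)}\,\big\rceil.\tag{2}$$
For nonsymmetric $P$, (2) follows by considering $(P+P^\top)/2$.

The second concerns projected subgradient steps [24]. Let $\mathcal K$ be a compact convex subset of the unit ball, and let $\|g_k\|\le1$. Then for all $x_1,u\in\mathcal K$,
$$x_{k+1}=\mathrm{Proj}_{\mathcal K}\big(x_k-g_k/\sqrt k\big)\quad\text{gives}\quad\sum_{k=1}^K\langle g_k,x_k-u\rangle\le3\sqrt K.\tag{3}$$

## III. Problem Setup

We first describe the update of a single learner, then the game, and finally the implementation by a team.

### A. Smoothed Dual Averaging

Let $\mathcal K$ be a compact convex subset of the unit ball of $\mathbb R^d$. Let $du$ be the uniform probability measure on $\mathcal K$, taken in its affine hull. Dual averaging minimizes $\langle z,u\rangle+\varphi(u)$, where $z$ is a sum of subgradients and $\varphi$ is a continuous convex prox-function.

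We smooth this map using a parameter $\eta>0$ and a centered random vector $\xi$ with density $q$. Define probability measures
$$p^\varphi_w(du)\propto e^{-\eta(\langle w,u\rangle+\varphi(u))}du,\qquad \mu^\varphi_z=\mathbb E\,p^\varphi_{z+\xi},$$
and let $\Pi^\varphi(z)$ be the mean of $\mu_z^\varphi$. For strongly convex $\varphi$ we also allow $\eta=\infty$, in which case $p_w^\varphi$ is the point mass at the minimizer.

The learner is charged for each loss $F_k$ twice, at $x_k$ and at $x_{k+1}$. It receives $g_k\in\partial F_k(x_k)$ before choosing $x_{k+1}$, and $g'_k\in\partial F_k(x_{k+1})$ afterwards. Start from $z_{-1}=z_0=0$ and $\varphi_{-1}=\varphi_0=\frac12\|\cdot\|^2$. The actions are
$$x_{k+1}=3\,\Pi^{\varphi_{k-1}}(z_{k-1}+z_k)-2\,\Pi^{\varphi_{k-1}}(2z_{k-1}),\qquad k\ge0,\tag{4}$$
where, for $k\ge1$,
$$z_k=z_{k-1}+g_k,\qquad \lambda_k(u)=\langle g'_k-g_k,\,2u-x_k-x_{k+1}\rangle,\qquad \varphi_k=\varphi_{k-1}+(\lambda_k)_+.\tag{5}$$
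This rule is deterministic. We count subgradients and messages, and assume that the integrals in (4) are evaluated exactly.

### B. The Model

Each team $\ell\in\{A,B\}$ has one member at every node and a closed convex action set $\mathcal X_\ell\subseteq\mathbb R^{d_\ell}$. The local cost $f_{\ell,i}(x_\ell,x_{-\ell})$ is convex and $L_{\ell,i}$-Lipschitz in $x_\ell$. Its oracle returns subgradients of norm at most $L_{\ell,i}$. The dependence on the opponent's action $x_{-\ell}$ is arbitrary. We assume only that
$$\frac1n\sum_{i=1}^nL_{\ell,i}\le L_\ell.\tag{6}$$
The Lipschitz convex games of [3] are the case $L_{\ell,i}=L_\ell$.

In round $t$, member $(\ell,i)$ plays $x_{\ell,i}(t)$. It observes $x_{-\ell,i}(t)$ and one subgradient at the pair just played, and then exchanges messages with neighboring teammates. As in [3], its regret against $x_\ell^*\in\mathcal X_\ell$ is
$$\mathcal R_{\ell,i}(T)=\sum_{t=1}^T\big[\tilde f_\ell(x_{\ell,i}(t);t)-\tilde f_\ell(x^*_\ell;t)\big],\qquad \tilde f_\ell(\cdot\,;t)=\frac1n\sum_{j=1}^nf_{\ell,j}(\cdot\,,x_{-\ell,j}(t)).$$

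The comparator satisfies $\psi(x_\ell^*)\le R_\ell^2$ for a nonnegative, 1-strongly convex prox-function $\psi$. It therefore belongs to the set $\mathcal K_\ell$ of points of $\mathcal X_\ell$ within distance $r_\ell=\sqrt2R_\ell$ of the minimizer of $\psi$. The team plays in $\mathcal K_\ell$. Translating that minimizer to the origin, and dividing actions by $r_\ell$ and subgradients by $L_\ell$, gives the normalization of §III-A.

### C. Alternating Team-based Dual Averaging

Time is divided into *slots* of $\tau=2D$ rounds. Team $A$ *keeps the schedule* if its members change their actions only at the start of even slots. Team $B$ keeps it if its members change only at the start of odd slots.

Each team fixes a breadth-first spanning tree. The subgradients from the first round of a slot are summed toward the root in $D$ rounds. The root returns the next action in $D$ more rounds. Each message consists of one vector in $\mathbb R^{d_\ell}$ and one alarm bit.

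The $k$th *pair* consists of slots $2k-1,2k$ for team $A$, and slots $2k,2k+1$ for team $B$. If the opponent keeps the schedule, then $\tilde f_\ell(\cdot\,;t)$ equals a single convex $L_\ell$-Lipschitz function $F_k$ throughout this pair. The team plays $x_k$ in the first slot and $x_{k+1}$ in the second. Its two averaged subgradients are then exactly $g_k$ and $g_k'$.

The update rules $\mathsf A(N)$ and epoch lengths $N_j$ below are specified in §IV-B.

**Algorithm 1** Alternating Team-based Dual Averaging, for team $\ell$

1. Start at the initial action of $\mathsf A(N_0)$.
2. For $j=0,1,\dots$, run a fresh copy of $\mathsf A(N_j)$ for $N_j$ pairs. In its $k$th pair:
   - In the first slot, all members play $x_k$. The root obtains $g_k$ and broadcasts $x_{k+1}$. If $k=N_j$, it broadcasts the initial action of $\mathsf A(N_{j+1})$ instead.
   - In the second slot, all members play the broadcast action, and the root obtains $g'_k$.
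3. A member that sees its opponent move off schedule sets the alarm bit. Once the alarm has been broadcast, the team runs two copies of (3), on even and odd slots respectively. Each copy uses the sum of the averaged subgradients over its slot, divided by $\tau$ and collected during the following slot.

The opponent's actions are used only in the test of Step 3.

## IV. Main Results

The analysis requires that a bounded shift of the noise change its density very little outside a rare set.

***Definition** 1:* Let $\epsilon=1/100$, $\nu=\mathbb E\|\xi\|<\infty$ and $\eta<\infty$, and put $\Gamma(w)=56\big(d+\eta(8+2\nu+\|w\|)\big)$. The pair $(q,\eta)$ is *admissible* if
$$\int\big(|q(w-v)-q(w)|-\epsilon q(w)\big)_+\,\Gamma(w)^2\,dw\le\epsilon\qquad\text{for all }\|v\|\le4.\tag{7}$$

### A. Regret Analysis

We work in the normalization of §III-A. The first lemma explains the term added to the prox-function in (5).

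***Lemma** 1:* If $g_k\in\partial F_k(x_k)$ and $g_k'\in\partial F_k(x_{k+1})$, then for all $u\in\mathcal K$,
$$F_k(x_k)+F_k(x_{k+1})-2F_k(u)\le\rho_k(u):=\langle g_k,x_k+x_{k+1}-2u\rangle+\lambda_k(x_{k+1})-\lambda_k(u)_+.$$

*Proof:* The left side equals $2[F_k(x_k)-F_k(u)]+[F_k(x_{k+1})-F_k(x_k)]$. It is therefore at most
$$2\langle g_k,x_k-u\rangle+\langle g'_k,x_{k+1}-x_k\rangle=\langle g_k,x_k+x_{k+1}-2u\rangle+\lambda_k(x_{k+1}).$$
Exchanging the roles of the two points gives the same expression minus $\lambda_k(u)$. Take the smaller of the two bounds. ■

A change of size $\beta$ in the exponent of a density can multiply probabilities by a factor exponential in $\beta$. For log-concave densities, moments of affine functions change only polynomially. This is why the horizon will enter through $\log\log T$.

***Lemma** 2:* Let $U,U'$ be continuous and convex on $\mathcal K$ with $|U-U'|\le\beta$. Let $p\propto e^{-U}du$ and $p'\propto e^{-U'}du$. Then every affine function $\lambda$ satisfies
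$$p'(\lambda^2)^{1/2}\le28(d+\beta)\,p(|\lambda|).$$

*Proof:* Put $\bar U=U-\min U$ and $\bar U'=U'-\min U'$. Fix $y\in\mathcal K$ and let $s=1/(2d+\bar U(y))\le\frac12$. The map $u\mapsto(1-s)u+sy$ sends $\mathcal K$ into itself. Its Jacobian is at least $(1-s)^d\ge e^{-2sd}$, and it increases $\bar U$ by at most $s\bar U(y)$. Changing variables gives
$$p(|\lambda|)\ge e^{-1}p\big(|(1-s)\lambda+s\lambda(y)|\big)\ge e^{-1}\big(s|\lambda(y)|-p(|\lambda|)\big).$$
Since $\bar U\le\bar U'+2\beta$, we obtain
$$|\lambda(y)|\le4\big(2d+2\beta+\bar U'(y)\big)\,p(|\lambda|).\tag{8}$$
Contracting by one half toward a minimizer of $U'$ shows that $\int e^{-\bar U'}du\ge2^{-d}\int e^{-\bar U'/2}du$. Equivalently, $p'(e^{\bar U'/2})\le2^d$. Thus $p'\{\bar U'>2d\log2+t\}\le e^{-t/2}$, and
$$p'(\bar U'^2)^{1/2}\le2d\log2+\sqrt8\le5d.$$
Taking the $L^2(p')$ norm of (8) proves the claim. ■

***Lemma** 3:* Let $(q,\eta)$ be admissible. Fix a prox-function $\varphi$, a point $\bar z$ and an affine function $\lambda$, and put $M=\mu^\varphi_{\bar z}(|\lambda|)$. Let $\varphi'$ be a prox-function with $|\varphi'-\varphi|\le8$, let $G$ be measurable with $0\le G\le|\lambda|$, and let $\|z-\bar z\|\le4$. Then:

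(a) $|\mu_z^{\varphi'}(G)-\mu_{\bar z}^{\varphi'}(G)|\le\epsilon\,\mu_{\bar z}^{\varphi'}(G)+\epsilon M$.

(b) The function $V(z)=\mathbb E\operatorname{Var}_{p^\varphi_{z+\xi}}(\lambda)$ satisfies $V(z)\le(1+2\epsilon)V(\bar z)$.

(c) If $\varphi'=\varphi''+\kappa_+$, where $\kappa$ is affine and $\|\nabla\kappa\|\le4$, then $\mu_{\bar z}^{\varphi''}(G)\le(1+\epsilon)\mu_{\bar z}^{\varphi'}(G)+\epsilon M$.

*Proof:* By (7), any measurable $H$ with $0\le H\le\theta\,\Gamma^2$ for a constant $\theta$ satisfies
$$|\mathbb EH(\xi+z-\bar z)-\mathbb EH(\xi)|\le\epsilon\,\mathbb EH(\xi)+\epsilon\theta.\tag{9}$$

(a) The event $\|\xi\|\le2\nu$ has probability at least $\frac12$. Hence some $w_0$ with $\|w_0\|\le2\nu$ satisfies $p^\varphi_{\bar z+w_0}(|\lambda|)\le2M$. Lemma 2 with $\beta=\eta(8+2\nu+\|w\|)$ gives $p^{\varphi'}_{\bar z+w}(G)\le\Gamma(w)M$ for every $w$. Since $\Gamma\ge1$, (9) applies with $\theta=M$.

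(b) Choose $w_0$ in the same ball so that the variance of $\lambda$ under $p^\varphi_{\bar z+w_0}$ is at most $2V(\bar z)$. Subtract from $\lambda$ its mean under this measure. Lemma 2 then bounds the variance under $p^\varphi_{\bar z+w}$ by $\Gamma(w)^2V(\bar z)$, and (9) applies with $\theta=V(\bar z)$.

(c) Adding $\kappa_+$ leaves the unnormalized density unchanged on $\{\kappa\le0\}$ and can only reduce its integral. Thus $p_w^{\varphi''}\le p_w^{\varphi'}$ on this set. Since $\kappa_+-\kappa=\kappa_-$, the same argument gives $p_w^{\varphi''}\le p^{\varphi'}_{w-\nabla\kappa}$ on $\{\kappa>0\}$. Consequently,
$$\mu_{\bar z}^{\varphi''}(G)\le\mu_{\bar z}^{\varphi'}(G1_{\kappa\le0})+\mu^{\varphi'}_{\bar z-\nabla\kappa}(G1_{\kappa>0}).$$
Apply (a) to the last term. ■

The additive errors in Lemma 3 are proportional to $M$. The next proof absorbs them at each step, so they do not accumulate.

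***Lemma** 4:* Let $(q,\eta)$ be admissible, and let $g_k,g'_k$ be arbitrary vectors of norm at most one. Then the iterates of (4)–(5) lie in $\mathcal K$, and for all $K\ge1$ and $u\in\mathcal K$,
$$\sum_{k=1}^K\rho_k(u)\le\nu+\frac d\eta\log K+15.\tag{10}$$

*Proof:* Let $\lambda$ be affine and nonnegative on $\mathcal K$. Lemma 3(a), with $\varphi=\varphi_{k-1}$ and $\bar z=z_{k-1}+z_k$, gives $\lambda(x_{k+1})\ge3M-2(1+2\epsilon)M\ge0$. Hence $x_{k+1}\in\mathcal K$. It follows that $|\lambda_k|\le8$ on $\mathcal K$. Also $\|\nabla\lambda_k\|\le4$.

Define
$$\Phi^\varphi(z)=-\frac1\eta\,\mathbb E\log\int_{\mathcal K}e^{-\eta(\langle z+\xi,u\rangle+\varphi(u))}du,\qquad \Psi^\varphi(z,z')=3\Phi^\varphi(z+z')-\Phi^\varphi(2z)-\Phi^\varphi(2z').$$
Write $\Psi_k$ for $\Psi^{\varphi_k}$, and note that it is symmetric in its arguments. Compactness of $\mathcal K$ justifies differentiation under the integrals. Thus $\nabla\Phi^\varphi=\Pi^\varphi$ and $\nabla^2\Phi^\varphi(z)=-\eta\,\mathbb E\operatorname{Cov}(p^\varphi_{z+\xi})$. Set $g_0=0$ and $\lambda_0=0$. We may also set $g_{K+1}=0$, since (10) does not involve it.

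*Step 1: the dual update.* We claim that for $0\le k\le K$,
$$\langle g_k+g_{k+1},x_{k+1}\rangle\le\Psi_{k-1}(z_{k+1},z_k)-\Psi_{k-1}(z_{k-1},z_k).\tag{11}$$
Let $v=g_k+g_{k+1}$ and $J(s)=\Psi_{k-1}(z_{k-1}+sv,z_k)$ for $s\in[0,1]$. By (4), $J'(0)=\langle v,x_{k+1}\rangle$. With $V$ defined by $\varphi_{k-1}$ and $\lambda=\langle v,\cdot\rangle$,
$$J''(s)=\eta\big[4V(2z_{k-1}+2sv)-3V(z_{k-1}+z_k+sv)\big].$$
The two arguments differ by $(1-s)g_k-sg_{k+1}$, which has norm at most one. Lemma 3(b) gives $J''\ge0$, and (11) follows.

*Step 2: the prox-function update.* We claim that for $1\le k\le K$,
$$\lambda_k(x_{k+1})\le\Psi_k(z_{k+1},z_k)-\Psi_{k-1}(z_{k+1},z_k).\tag{12}$$
Apply Lemma 3 with $\varphi=\varphi_{k-1}$, $\bar z=z_{k-1}+z_k$ and $\lambda=\lambda_k$. Every dual point appearing in $x_k$, $x_{k+1}$ or (12) lies within distance 3 of $\bar z$. Put $M_\pm=\mu_{\bar z}^{\varphi}(\lambda_\pm)$, so that $M=M_++M_-$. By (5),
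$$\gamma:=\lambda(x_{k+1})=-\lambda(x_k).$$

Part (a), applied to $\lambda_+$ and $\lambda_-$ in the formula for $x_{k+1}$, gives
$$\gamma\le M_+-M_-+6\epsilon M.\tag{13}$$
Next let $M'_\pm=\mu_{\bar z}^{\varphi_{k-2}}(\lambda_\pm)$. Applying (a) to the formula for $x_k$ gives
$$\gamma\le(1+5\epsilon)M'_--(1-5\epsilon)M'_++10\epsilon M.$$
Part (c) with $\kappa=\lambda_{k-1}$ gives $M'_-\le(1+\epsilon)M_-+\epsilon M$. Therefore
$$\gamma\le M_-+18\epsilon M.\tag{14}$$
Adding two thirds of (13) to one third of (14) yields
$$\gamma\le M_+-\tfrac13M+10\epsilon M.\tag{15}$$

Now put $\varphi^s=\varphi+s\lambda_+$ and $M_+^s=\mu_{\bar z}^{\varphi^s}(\lambda_+)$ for $s\in[0,1]$. Part (c) with $\kappa=s\lambda$ gives $M_+\le(1+\epsilon)M_+^s+\epsilon M$, and hence $M_+^s\ge M_+-2\epsilon M$. By (a),
$$\begin{aligned}\frac{d}{ds}\Psi^{\varphi^s}(z_{k+1},z_k)&=\big(3\mu^{\varphi^s}_{z_k+z_{k+1}}-\mu^{\varphi^s}_{2z_k}-\mu^{\varphi^s}_{2z_{k+1}}\big)(\lambda_+)\\&\ge(1-5\epsilon)M_+^s-5\epsilon M\ \ge\ M_+-12\epsilon M.\end{aligned}$$
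Since $22\epsilon<\frac13$, this derivative is at least $\gamma$ by (15). Integrating over $s$ proves (12).

*Step 3: summation.* Inequalities (11) and (12) telescope to
$$\sum_{k=1}^K\big[\langle g_k,x_k+x_{k+1}\rangle+\lambda_k(x_{k+1})\big]\le\Phi^{\varphi_K}(2z_K)-\Phi^{\varphi_0}(0).$$
We have $\Phi^{\varphi_0}(0)\ge-\nu$. The function $H=\langle2z_K,\cdot\rangle+\varphi_K$ is $(6K+1)$-Lipschitz on $\mathcal K$. It is therefore at most $H(u)+14$ on $(1-1/K)u+\mathcal K/K$, a set of measure at least $K^{-d}$. Since $\xi$ is centered, Jensen's inequality gives
$$\Phi^{\varphi_K}(2z_K)\le-\frac1\eta\log\int_{\mathcal K} e^{-\eta H}\le H(u)+14+\frac d\eta\log K.$$
Finally, $H(u)\le\frac12+\sum_{k=1}^K[2\langle g_k,u\rangle+\lambda_k(u)_+]$. This proves (10). ■

### B. Choice of the Smoothing Parameters

For $1\le N\le\infty$, define
$$\Lambda_d(N)=\log\big(3d\log(N+3)\big),\qquad b(N)=\min\big\{\sqrt N,\ \sqrt{d\Lambda_d(N)},\ d\big\}.$$
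The function $b$ is nondecreasing, with $b(1)=1$ and $b(\infty)=d$. The rule $\mathsf A(N)$ is chosen according to which term attains the minimum:

1. For the first term, use (3).
2. For the second, use (4)–(5) with $\eta=d\log(N+3)$ and $\xi\sim\mathcal N(0,s^2I)$. Here $s^2=C_0\log(2d\eta)$ for a sufficiently large absolute constant $C_0$.
3. For the third, use (4)–(5) with $\eta=\infty$ and $q(w)\propto e^{-\|w\|/500}$.

The epoch lengths are $N_j=\sup\{N\in\mathbb N:b(N)\le2^j\}$. The first epoch with $2^j\ge d$ never ends.

***Lemma** 5:* For convex 1-Lipschitz losses, the rule $\mathsf A(N)$ satisfies, for all finite $K\le N$ and all $u\in\mathcal K$,
$$\sum_{k=1}^K\big[F_k(x_k)+F_k(x_{k+1})-2F_k(u)\big]\le C\,b(N).$$

*Proof:* In the first case, (3) and $\|x_{k+1}-x_k\|\le1/\sqrt k$ give the bound $8\sqrt K$.

In the second case, fix $\|v\|\le4$ and let $Y=q(\xi-v)/q(\xi)$. Then $\log Y$ is normal with mean $-\|v\|^2/(2s^2)$ and variance $\|v\|^2/s^2$. For $s$ above an absolute constant,
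$$\Pr(|Y-1|>\epsilon)\le2e^{-cs^2},\qquad\mathbb E(1+Y)^4=O(1),\qquad\big(\mathbb E\,\Gamma(\xi)^8\big)^{1/4}=O\big((d\eta s)^2\big).$$
Hölder's inequality with exponents $2,4,4$ bounds the integral in (7) by $O(e^{-cs^2/2}(d\eta s)^2)$. This is at most $\epsilon$ when $C_0$ is large enough. Lemmas 1 and 4 then give the bound $s\sqrt d+16=O(\sqrt{d\Lambda_d(N)})$.

In the third case, $|q(w-v)/q(w)-1|\le e^{4/500}-1<\epsilon$. Thus every finite $\eta$ is admissible, and $\nu=500d$. Fix the vectors $g_k,g_k'$ of the run with $\eta=\infty$, feed them to the recursion with finite $\eta$, and let $\eta\to\infty$.

By induction, the iterates converge to those of the original run. Indeed, convergence of the earlier iterates gives uniform convergence of the prox-functions. Each measure $p_w^\varphi$ then concentrates at the unique limiting minimizer, and dominated convergence applies to the expectation over $\xi$. Hence (10) holds in the limit with right side $500d+15$, and Lemma 1 finishes the proof. ■

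***Theorem** 1:* Let team $\ell$ run Algorithm 1 in a game satisfying (6), and let $\psi(x^*_\ell)\le R_\ell^2$. Suppose the opponent keeps the schedule, as it does when it also runs Algorithm 1. Then for every node $i$ and every $T\ge1$,
$$\mathcal R_{\ell,i}(T)\le CR_\ell L_\ell\min\Big\{T,\ \sqrt{DT},\ D\sqrt{d_\ell\Lambda_{d_\ell}(T)},\ Dd_\ell\Big\}.\tag{16}$$
Against an arbitrary opponent, $\mathcal R_{\ell,i}(T)\le CR_\ell L_\ell\sqrt{DT}$.

*Proof:* Normalize $r_\ell=L_\ell=1$. Each round contributes at most 2. This gives the first term of (16) and settles both claims for $T<\tau$. Assume now that $T\ge\tau$.

The first $T$ rounds consist of $K\le T/(2\tau)$ complete pairs and at most $3\tau$ other rounds. By Lemma 5, the complete pairs of epoch $j$ contribute at most $\tau(C2^j+2)$. The additional 2 accounts for replacing the last action of the epoch.

If pair $K$ lies in epoch $J\ge1$, then $K>N_{J-1}$, so $2^{J-1}<b(K)$. Summing the geometric series gives $\mathcal R_{\ell,i}(T)=O(\tau\,b(T/\tau))$. The same bound holds if $J=0$ or $K=0$, because $b\ge1$. Since $\tau=2D$, this proves (16).

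For an arbitrary opponent, (16) applies until its first move off schedule. The alarm reaches all members within $2\tau$ rounds, at a cost of $O(\tau)$. Thereafter each copy in Step 3 receives its feedback before it must act again, as in the interleaving reduction of [25]. By convexity and (3), each copy contributes $O(\tau\sqrt{T/\tau})$, including any incomplete final slot. ■

By (2), Theorem 1 implies
$$\mathcal R_{\ell,i}(T)\le CR_\ell L_\ell\,\frac{\log(2n)}{\sqrt{1-\sigma_2(P_\ell)}}\,\min\Big\{\sqrt{d_\ell\Lambda_{d_\ell}(T)},\ d_\ell\Big\}$$
for any communication matrix $P_\ell$ allowed in [3]. The spanning tree can also be replaced by multiplication with $P_\ell$, at a logarithmic cost.

***Proposition** 1:* Suppose that $T$ is known, $d_A,d_B\le d$, and $P_A,P_B$ are symmetric with $\sigma_2(P_\ell)\le\sigma\in(0,1)$. Let the only communication be one multiplication by $P_\ell$ per round. Then the teams can achieve (16) with $D$ replaced by $k=\lceil\log(6nT\sqrt d)/\sqrt{1-\sigma}\,\rceil$.

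*Proof:* Put $\delta=1/(3T\sqrt d)$, and let $y\in\mathbb R^n$ list one coordinate of the local subgradients. By (1) and (6), each $(W_ky)_i$ is within $\delta L_\ell$ of the mean of $y$. The integers $m_i=\lceil(W_ky)_i/(2\delta L_\ell)\rceil$ therefore take at most two consecutive values. Since $W_k$ has positive entries and unit row sums, $\lceil(W_km)_i\rceil=\max_jm_j$ at every node.

Thus, after $2k$ rounds, all nodes hold the same estimate $2\delta L_\ell\max_jm_j$, with error at most $3\delta L_\ell$. Over all coordinates, the error has norm at most $L_\ell/T$.

Take $\tau=2k$, and let every node perform the root's computation with $2L_\ell$ in place of $L_\ell$. Bounds (3) and (10) hold for the estimated vectors. Replacing these by the true subgradients changes each summand by $O(1/T)$ in normalized units. This adds $O(R_\ell L_\ell)$ to the regret. ■

### C. Optimality of the Regret Bound

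Lower bounds for adversarial losses, such as those in [5], do not cover a fixed game in which both teams follow a prescribed algorithm. We prove a lower bound for that situation and give the teams additional power. They may share randomness and send arbitrary messages along the edges, including to each other. Member $(\ell,j)$ may also observe the entire function $f_{\ell,j}(\cdot,x_{-\ell,j}(t))$ after round $t$.

***Theorem** 2:* Let $S_0,S_1$ be nonempty sets of nodes at distance $\Delta\ge1$, and fix $d,T\ge1$ and $R,L>0$. There is a box $\mathcal X_A=\mathcal X_B\subset\mathbb R^d$, on which $\frac12\|x\|^2\le R^2$, with the following property. For every algorithm, there are a game satisfying (6) with $L_A=L_B=L$, a comparator, and a member $(\ell,i)$ such that
$$\mathbb E\,\mathcal R_{\ell,i}(T)\ge cRL\min\Big\{T,\ \sqrt{\Delta T},\ \Delta\sqrt{1+d/\log(2nd)}\Big\}.\tag{17}$$
If $|S_0|,|S_1|\ge n/4$, every local cost can be taken $L$-Lipschitz, as in [3].

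*Proof:* Put
$$r=\sqrt2R,\qquad m=\lceil64\log(2nd)\rceil,\qquad K=\min\{\lfloor d/m\rfloor,\ \lfloor T/\Delta\rfloor+1\}.$$
For $j\in S_p$ we use the costs
$$f_{\ell,j}(x,y)=\frac{nL}{2|S_p|}\,h_p(x,y),$$
where $h_p$ is nonnegative, and convex and 1-Lipschitz in $x$. All other costs vanish, so (6) holds. If both sets have at least $n/4$ nodes, halving the costs gives the last assertion.

*The case $K\le1$.* Here the minimum in (17) is $O(\min\{T,\Delta\})$. Take the action set $[-r,r]$ on the first coordinate axis. Let $h_0=0$ and $h_1(x,y)=r-vx$ for a uniform random sign $v$. The comparator $rv$ has zero cost. During the first $\Delta$ rounds, the actions in $S_0$ are independent of $v$ and have expected cost $Lr/2$. This proves (17).

*The game for $K\ge2$.* Let $a=r/\sqrt K$, and take the box
$$[-a/\sqrt m,\ a/\sqrt m]^{Km}\times\{0\}^{d-Km}.$$
Let $v_1,\dots,v_K$ be supported on successive blocks of $m$ coordinates, with independent uniform entries $\pm1/\sqrt m$. Define $\chi_0=1$ and
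$$\chi_k(y)=\min\big\{1,\ (4\langle v_k,y\rangle/a-1)_+\big\},\qquad h_p(x,y)=\max_{\substack{1\le k\le K\\ k\equiv p\ (\mathrm{mod}\ 2)}}\chi_{k-1}(y)\,\big(a-\langle v_k,x\rangle\big).$$
Thus a team is charged for missing $v_k$ once its opponent has found $v_{k-1}$. Every term is nonnegative on the box and vanishes at the comparator $x^*=a\sum_kv_k$. Regret is therefore nondecreasing, and it suffices to consider $T_0=(K-1)\Delta\le\min\{T,nd\}$. Below, the index of $S_k$ is read modulo 2.

*Information advances slowly.* Consider a truncated run in which the functions shown in round $t$ retain only the terms with $k\le\lceil t/\Delta\rceil$. An empty maximum is zero. In this run, $v_k$ enters the observations in $S_k$ only after round $(k-1)\Delta$, and those in $S_{k+1}$ only after round $k\Delta$. Since messages travel one edge per round, the following actions are independent of $v_k$:

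- (i) all actions up to round $(k-1)\Delta$;
- (ii) the actions in $S_{k+1}$ up to round $k\Delta$.

For each such action $x$, Hoeffding's inequality gives $\Pr(\langle v_k,x\rangle>a/4)\le e^{-m/32}$. Up to round $T_0$ there are at most $2nT_0K\le2n^2d^2$ pairs of an action and an index $k$. With probability at least $\frac12$, none of these exceedances occurs. Call this event $E$.

On $E$, item (ii) shows that every omitted term is zero. By induction on the rounds, the true and truncated runs coincide through $T_0$. By item (i), no action in these rounds has $\langle v_K,x\rangle\ge a/2$.

*Some member pays in every round.* Say that level $k$ is *passed* in a round if, for each team and each of $S_0,S_1$, at least half of the members play an action with $\langle v_k,x\rangle\ge a/2$. On $E$, level $K$ is not passed in any round $t\le T_0$.

Let $k$ be the first level not passed in such a round. For some team $\ell$ and some $p$, more than half of the members in $S_p$ have $a-\langle v_k,x\rangle>a/2$. At least half of the opponent's members in $S_k$ have $\chi_{k-1}=1$. Each of the former members therefore incurs regret at least $La/8$ in this round.

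Choose a team, an index $p$ and a node of $S_p$ uniformly at random. On $E$, the average regret of this member is at least $La/64$ per round. Its expected total regret is thus at least
$$\frac{La\,T_0}{128}\ge\frac{Lr\Delta\sqrt K}{256}.$$
Some fixed choice of $v_1,\dots,v_K$ and of the member attains this bound. Since $K\ge\min\{d/(2m),T/\Delta\}$ and $d\ge2m$, (17) follows. ■

Taking $S_0$ and $S_1$ to be the endpoints of a diameter gives the following.

***Corollary** 1:* Fix any connected graph. Consider games satisfying (6) with common parameters $R,L,d$. Let $\mathcal V$ be the smallest expected regret that an algorithm followed by both teams can guarantee to every member. With $\mathcal V_0=RL\min\{T,\sqrt{DT},D\sqrt d\}$,
$$\frac{c\,\mathcal V_0}{\sqrt{\log(2nd)}}\ \le\ \mathcal V\ \le\ C\,\mathcal V_0\sqrt{\log\big(3d\log(T+3)\big)}.$$
For fixed $d$, we have $\mathcal V=\Theta(RL\min\{T,D\})$, with constants depending only on $d$.

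## V. Example

We evaluate the bounds on three network families corresponding to those simulated in [3]. With the usual weights, complete graphs and bounded-degree expanders have a constant spectral gap, while the cycle has a gap of order $n^{-2}$. Let $R=L=1$, $T\ge Dd$ and $\Lambda=\Lambda_d(T)$. Constants are omitted.

| Network | Talebi et al. [3] | Wan et al. [5] | Theorem 1 | Lower bound |
|---|---|---|---|---|
| Complete | $\sqrt T\log(nT)$ | $\sqrt{T\log n}$ | $\sqrt{d\Lambda}$ | $\sqrt{d/\log(2nd)}$ |
| Expander | $\sqrt T\log(nT)$ | $\sqrt{T\log n}$ | $\sqrt{d\Lambda}\,\log n$ | $\sqrt{d/\log(2nd)}\,\log n$ |
| Cycle | $n\sqrt T\log(nT)$ | $\sqrt{nT\log n}$ | $n\sqrt{d\Lambda}$ | $n\sqrt{d/\log(2nd)}$ |

The complete graph and the cycle each contain two sets of at least $n/4$ nodes at distance $\Omega(D)$. Their lower bounds therefore hold within the exact class of games in [3]. The lower bound shown for the expander uses unequal local Lipschitz constants.

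## VI. Conclusion

We have replaced the $\sqrt T\log T$ regret bound for two-team network games by a bound that is uniform in time. We have also identified the minimax rate $\min\{T,\sqrt{DT},D\sqrt d\}$, up to factors logarithmic in $n$ and $d$ and doubly logarithmic in $T$. The teams need only a common schedule, and each retains an $O(\sqrt{DT})$ guarantee if the other abandons it.

Three questions remain open. For bounds entirely independent of $T$, the dependence on dimension lies between roughly $\sqrt d$ and $d$. When all local Lipschitz constants are equal and the diameter is due to a few remote nodes, our bounds need not match. Finally, the update evaluates integrals and stores all past hinge terms, and we have not analyzed an efficient approximation.
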